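\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}

\begin{document}

\title{{\bf Likelihood Ratio Bounds from a Three-Point Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of X.~Chen's theorem on likelihood ratio bounds. The idea is to use one comparison of likelihoods twice. Integrating it gives both tail bounds. Normalizing it gives a three-point inequality which contains all four monotonicity assertions. The unimodality of the likelihood, previously assumed, follows from the location of its maximum. The same approach shortens the proof of the companion theorem for the exponential family.
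\end{abstract}

\section{Introduction}

Bounds on tail probabilities are basic tools of probability and statistics. The traditional way to obtain them, due to Chernoff \cite{Chernoff}, is to minimize an exponential moment. When such moments are infinite or intractable, one can compare two members of a parametric family instead. X.~Chen \cite[Theorem 1]{Chen10} showed that the Monotone Likelihood Ratio Property (MLRP) suffices for this purpose: the tail probability beyond $z$ under the parameter $\theta$ is at most a likelihood ratio $\M(z,\theta)$. He also showed that, for unimodal likelihoods, $\M$ is monotone in each argument on each side of the diagonal.

The original proof has six parts, one for each tail and one for each monotonicity assertion. The shortest treatment of the tails known to us is Chen's later one \cite[Sections 2.1 and 2.3]{Chen13}, which integrates a pointwise inequality between densities. It does not give the monotonicity assertions, so the four arguments of \cite{Chen10} must be added to it. For the exponential family, \cite{Chen10} goes through these four arguments again. It also inverts the natural parameter, differentiates the cumulant generating function, and solves a minimization problem.

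In this paper, we replace all of the monotonicity arguments by the single inequality
\begin{equation}\label{three}
\M(y,\theta)\le \M(y,z)\,\M(z,\theta)\qquad\text{for $z$ between $\theta$ and $y$}.
\end{equation}
Both factors are at most one, and dropping either gives monotonicity in one argument, on both sides of the diagonal. No separate work is needed for (\ref{three}): it is the pointwise inequality behind the tail bounds, divided by the maximum of the likelihood. For the exponential family, the exact form of the same comparison identifies $\M$ with the Chernoff bound, with no inverse function and no equation to solve.

Our integration step is that of \cite{Chen13}, and we do not claim to improve on it. The saving lies in the rest of the proof. The two facts from which we get (\ref{three}), namely the MLRP and the maximality of the likelihood, are also used in \cite[Appendix A]{Chen10} for monotonicity in the first argument. There the factor $\M(y,z)$ is lost; keeping it lets one inequality do all the work. In the exponential family, $-\ln\M$ is a Kullback--Leibler divergence, and (\ref{three}) is a consequence of the known three-point identity of G.~Chen and Teboulle \cite{CT}. Related reverse triangle inequalities are due to Csisz\'ar \cite{Csiszar} and Yu \cite{Yu}, and Dymetman \cite{Dymetman} develops the exponential family from one identity of this type. The exponential change of measure used in Appendix B is standard in large deviation theory \cite{DZ}.

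The paper proceeds as follows. Section 2 states the likelihood ratio bounds, Section 3 treats the exponential family, and Section 4 concludes. The proofs are in the appendices. We write $\Pr\{\cdot\mid\theta\}$ and $\E_\theta[\cdot]$ for probability and expectation under the parameter $\theta$. The phrase ``$z$ between $\theta$ and $y$'' means $\theta\le z\le y$ or $y\le z\le\theta$. We set $a/0=\infty$ for $a>0$ and $1/\infty=0$. An equation involving $0/0$ imposes no condition, and a bound involving an infinite quantity is regarded as trivially true.

\section{Likelihood Ratio Bounds}

We first recall the setting of \cite{Chen10}. Let $X_1,\dots,X_n$ have joint density or mass function $f_n(x;\theta)$, where $x=(x_1,\dots,x_n)$ and $\theta\in\Theta\subseteq\R$. The family has the MLRP if there are a set $\Z\subseteq\R$, a statistic $\varphi$ and a function $\Lambda:\Z\times\Theta^2\to[0,\infty]$ with the following properties.

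(I) $\varphi(x)\in\Z$ for every realization $x$.

(II) If $\theta_0\le\theta_1$, then $\Lambda(z,\theta_0,\theta_1)$ is non-decreasing in $z$.

(III) $f_n(x;\theta_1)/f_n(x;\theta_0)=\Lambda(\varphi(x),\theta_0,\theta_1)$ for all $\theta_0,\theta_1\in\Theta$.

\noindent As in \cite[Appendix A]{Chen10}, $\Lambda$ is understood to be a ratio at every $z\in\Z$, whether or not $\varphi$ attains $z$. In particular, $\Lambda(z,\theta_1,\theta_0)=1/\Lambda(z,\theta_0,\theta_1)$.

The main theorem can now be stated.

\begin{theorem}\label{main}
Assume the MLRP. Fix any function $\vartheta:\Z\to\Theta$, and put $\bphi=\varphi(X_1,\dots,X_n)$ and $\M(z,\theta)=\Lambda(z,\vartheta(z),\theta)$. For $z\in\Z$ and $\theta\in\Theta$,
\begin{align}
\Pr\{\bphi\ge z\mid\theta\}&\le\M(z,\theta)\Pr\{\bphi\ge z\mid\vartheta(z)\}\le\M(z,\theta)&&\text{if }\vartheta(z)\ge\theta,\label{upper}\\
\Pr\{\bphi\le z\mid\theta\}&\le\M(z,\theta)\Pr\{\bphi\le z\mid\vartheta(z)\}\le\M(z,\theta)&&\text{if }\vartheta(z)\le\theta.\label{lower}
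\end{align}
Suppose further that, for some function $g:\Theta^2\to[0,\infty)$,

(a) $\Theta\subseteq\Z$ and $\vartheta$ is the identity on $\Theta$;

(b) $\Lambda(z,\theta_0,\theta_1)=g(z,\theta_1)/g(z,\theta_0)$ for $z,\theta_0,\theta_1\in\Theta$;

(c) $g(z,z)>0$ and $g(z,\theta)\le g(z,z)$ for $z,\theta\in\Theta$.

\noindent Then, with all arguments in $\Theta$:

(i) $\M(z,\theta)=\Lambda(z,z,\theta)=g(z,\theta)/g(z,z)$.

(ii) As a function of $\theta$, $\M(z,\theta)$ is non-decreasing for $\theta\le z$ and non-increasing for $\theta\ge z$.

(iii) As a function of $z$, $\M(z,\theta)$ is non-decreasing for $z\le\theta$ and non-increasing for $z\ge\theta$.

(iv) Inequality (\ref{three}) holds. If $0<\M<1$ off the diagonal, the monotonicity in (ii) and (iii) is strict.
\end{theorem}

The proof, which uses no outside result, is in Appendix \ref{appA}.

Theorem \ref{main} contains the whole of \cite[Theorem 1]{Chen10}. There, (b) arises from the assumption $f_n(x;\theta)=g(\varphi(x),\theta)$; our wording also admits a factor depending only on $x$. The positivity of $g(z,z)$ is implicit there in the quotient in (i). In place of the inequality in (c), it is assumed there that $g(z,\cdot)$ is non-decreasing up to $z$ and non-increasing afterwards. That assumption plainly implies ours. By (i) and (ii), the converse also holds, so unimodality never has to be checked. Statement (iv) is an addition.

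\section{Bounds for Exponential Family}

In this section, we recover \cite[Theorem 3]{Chen10}. Let $X$ have density or mass function
\begin{equation}\label{expfam}
f_X(x,\theta)=h(x)\exp\bigl(\eta(\theta)T(x)-A(\theta)\bigr),\qquad\theta\in\Theta,
\end{equation}
where $\Theta$ is a nondegenerate interval. Derivatives at its endpoints are one-sided.

\begin{theorem}\label{expthm}
Let $X_1,\dots,X_n$ be i.i.d.\ samples from (\ref{expfam}), and assume $\eta'>0$ on $\Theta$. Put
\[
\hth=\frac1n\sum_{i=1}^nT(X_i),\qquad
\M(z,\theta)=\left[\frac{\exp(\eta(\theta)z-A(\theta))}{\exp(\eta(z)z-A(z))}\right]^n .
\]
For $z,\theta\in\Theta$,
\begin{align*}
\Pr\{\hth\ge z\mid\theta\}&\le\M(z,\theta)\Pr\{\hth\ge z\mid z\}&&\text{if }z\ge\theta,\\
\Pr\{\hth\le z\mid\theta\}&\le\M(z,\theta)\Pr\{\hth\le z\mid z\}&&\text{if }z\le\theta.
\end{align*}
If also $A'(\theta)=\theta\,\eta'(\theta)$ on $\Theta$, then:

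(i) $\hth$ is unbiased for $\theta$, and it maximizes the likelihood whenever it lies in $\Theta$.

(ii) $\M(z,\theta)=\inf_{t\in\R}\E_\theta[\exp(nt(\hth-z))]$, and $t=\eta(z)-\eta(\theta)$ attains the infimum.

(iii) As a function of $\theta$, $\M(z,\theta)$ is strictly increasing for $\theta\le z$ and strictly decreasing for $\theta\ge z$.

(iv) As a function of $z$, $\M(z,\theta)$ is strictly increasing for $z\le\theta$ and strictly decreasing for $z\ge\theta$.

(v) With $m_k=\E_z[|T(X)-z|^k]$,
\[
\max\bigl(\Pr\{\hth\ge z\mid z\},\ \Pr\{\hth\le z\mid z\}\bigr)
\le\frac12+\frac{C_{\mathrm{BE}}}{\sqrt n}\,\frac{m_3}{m_2^{3/2}}
\le\frac12+\frac{C_{\mathrm{BE}}}{\sqrt n}\,\frac{m_4^{3/4}}{m_2^{3/2}}.
\]
\end{theorem}

Appendix \ref{appB} contains the proof. Here $C_{\mathrm{BE}}$ is any admissible constant in the Berry--Esseen inequality \cite{Berry,Esseen}. That inequality states that, for i.i.d.\ copies $Y_i$ of a variable $Y$ with mean zero, variance $\sigma^2>0$ and finite third absolute moment,
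\begin{equation}\label{BE}
\sup_{y\in\R}\left|\Pr\Bigl\{\sum_{i=1}^nY_i\le y\sigma\sqrt n\Bigr\}-\Phi(y)\right|\le\frac{C_{\mathrm{BE}}\,\E[|Y|^3]}{\sigma^3\sqrt n},
\end{equation}
where $\Phi$ is the standard normal distribution function. Since (v) is phrased in terms of this constant, we quote (\ref{BE}) for it, as does \cite{Chen10}. Nothing else in the paper depends on (\ref{BE}).

\section{Conclusion}

We have derived the likelihood ratio bounds and all their monotonicity properties from one comparison of likelihoods. The three-point inequality removes the separate cases and shows that only the maximum of the likelihood needs to be located. In the exponential family, monotonicity becomes a special case of the general theorem, and agreement with the Chernoff bound reduces to unbiasedness and $e^a\ge1+a$.

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

Property (II) and its reciprocal form say that, for $y,z\in\Z$ and $u,\theta\in\Theta$,
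\begin{equation}\label{key}
\Lambda(y,u,\theta)\le\Lambda(z,u,\theta)\qquad\text{whenever }(y-z)(u-\theta)\ge0 .
\end{equation}
Take $u=\vartheta(z)$, so that the right side is $\M(z,\theta)$.

For the tail bounds we may assume $\M(z,\theta)<\infty$. On the event in (\ref{upper}) or (\ref{lower}), inequality (\ref{key}) applies with $y=\varphi(x)$ and gives $f_n(x;\theta)\le\M(z,\theta)f_n(x;\vartheta(z))$. Integrating or summing over the event proves both bounds.

Now assume (a)--(c). Statement (i) follows from (a) and (b), and then $\M\le1$ on $\Theta^2$ by (c). For $z$ between $\theta$ and $y$, all in $\Theta$, inequality (\ref{key}) gives $g(y,\theta)\le g(y,z)\M(z,\theta)$. Dividing by $g(y,y)$, we obtain
\[
\M(y,\theta)\le\M(y,z)\,\M(z,\theta)\le\min\{\M(y,z),\ \M(z,\theta)\}.
\]
Thus moving either argument of $\M$ toward the other cannot decrease $\M$, which is (ii) and (iii). Dropping a factor less than one from a positive product increases it strictly, which completes (iv). \hfill$\Box$

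\section{Proof of Theorem \ref{expthm}}\label{appB}

Put $g(y,\theta)=\exp(n\eta(\theta)y-nA(\theta))$ for $y\in\R$, so that the likelihood is $g(\hth,\theta)\prod_ih(X_i)$. With $s=\eta(\theta)-\eta(z)$, we have
\begin{equation}\label{tilt}
g(y,\theta)=\M(z,\theta)\,e^{ns(y-z)}\,g(y,z).
\end{equation}
Since $s$ has the sign of $\theta-z$, the MLRP holds with $\Z=\R$ and $\bphi=\hth$. The tail bounds follow from Theorem \ref{main}, with $\vartheta$ the identity on $\Theta$ and arbitrary elsewhere.

Assume from now on that $A'(\theta)=\theta\eta'(\theta)$. Then $\frac{\partial}{\partial\theta}\ln g(y,\theta)=n(y-\theta)\eta'(\theta)$, so for $y\in\Theta$ the unique maximizer of $g(y,\cdot)$ is $y$. This proves the likelihood assertion in (i), and Theorem \ref{main} gives (iii) and (iv).

To show unbiasedness, fix $z\in\Theta$ and put $Y=T(X)-z$. Because $f_X(\cdot,\theta)$ has total mass one,
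\begin{equation}\label{mass}
\E_z[e^{sY}]=\exp\bigl(A(\theta)-A(z)-sz\bigr)=\M(z,\theta)^{-1/n}.
\end{equation}
At $\theta=z$, this function of $\theta$ has value $1$ and derivative $0$, while $s$ has value $0$ and derivative $\eta'(z)>0$. Hence $\E_z[(e^{sY}-1)/s]\to0$ as $\theta\to z$. The quotients $(e^{sY}-1)/s$ are integrable, are monotone in $s$ by convexity, and tend to $Y$. Letting $\theta\to z$ from one side, we get $\E_z[Y]=0$ by monotone convergence. This completes (i).

By (\ref{tilt}), the inequality $e^a\ge1+a$ and (i), every $t\in\R$ satisfies
\[
\E_\theta\bigl[e^{nt(\hth-z)}\bigr]=\M(z,\theta)\,\E_z\bigl[e^{n(t+s)(\hth-z)}\bigr]\ge\M(z,\theta),
\]
with equality at $t=-s$. This is (ii).

Finally, $m_2>0$, since otherwise (\ref{mass}) would give $\M(z,\cdot)\equiv1$, contrary to (iii). For interior $z$, (\ref{mass}) holds for $s$ of both signs, so every $m_k$ is finite. At an endpoint we may assume $m_3<\infty$, as (v) is trivial otherwise. Applying (\ref{BE}) at $y=0$ to $Y$ and to $-Y$ gives the first inequality in (v). The second is H\"older's inequality $m_3\le m_4^{3/4}$. \hfill$\Box$

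\end{document}
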